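# The Exact Price of Continuity in Graduated Nonconvex Sparse Model Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse estimator should nearly minimize an $l_0$ penalized loss, and it should depend continuously on the data. We determine how far these two aims are compatible for full column rank least squares with singular values in $[1,\sigma]$, where $\sigma>1$. In the worst case over the dimension, the infimum of the approximation factors of estimators continuous in the design and the response is exactly $1+\sigma$. No restriction is placed on computing time, and the variables may be free or nonnegative. We obtain the exact factor for every even, monotone penalty between the last convex stage of graduated nonconvexification and the counting function. For the $l_0$ penalty, keeping the best of boundedly many continuous estimators lowers the infimum only to $(1+\sigma)/2$. For suitable large fixed designs, at least one quarter of each exact single-estimator factor remains when continuity is required in the response alone.

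## Keywords

Sparse Model Estimation, $l_0$ Regularization, Graduated Nonconvexity, Continuity, Lower Bounds

## 1. Introduction

Variable selection is often posed as least squares with a fixed charge for each nonzero coefficient. This $l_0$ regularization problem is NP-hard [1], and its solution jumps as the data vary, see, e.g., [2]. Fan and Li [3] therefore ask that a penalized estimator be continuous as well as sparse and nearly unbiased.

Coleman and Li [4] pursue both optimality and these three properties. They approximate the counting function by a piecewise linear function $h_\lambda$. Following [5], they approach $h_\lambda$ through penalties $g_\lambda(\cdot\,;\rho)$ of increasing nonconvexity, with the aim of tracking a global minimizer. Each stage is also proposed as a regularization function in its own right. It is natural to ask how closely the global minimum of a stage can be approached by a procedure whose output does not jump.

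Known lower bounds for sparse regression mostly restrict the running time or the form of the method. Hardness of approximation is shown in [6]. Efficient algorithms lose a factor in sparsity governed by the restricted condition number, see, e.g., [7], and Lin, Mirrokni and Woodruff [8] show that this dependence is essentially necessary under a small-set expansion hypothesis. Unconditional statistical lower bounds for coordinate-separable M-estimators are given in [9].

A conflict between sparsity and stability has also been observed, see, e.g., [10]. Closest to our question is the result of Liu and Barber [11] that continuous thresholding operators cannot give their worst-case optimality guarantee for iterative thresholding. That result concerns one form of iteration. Topological lower bounds for arbitrary continuous methods appear in the theory of nonlinear widths [12] [13], where the error is measured over a whole model class rather than against the optimum of each instance.

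In this paper we find the best factor attainable by any continuous estimator. Consider

$$\min_{x\in\Omega}\ \tfrac12\|Ax-b\|^2+\mu\sum_{i=1}^n g(x_i),\qquad \Omega=\mathbb R^n\ \text{ or }\ \mathbb R^n_+, \tag{1.1}$$

where $A$ has full column rank and singular values in $[\sigma_{\min},\sigma_{\max}]$, with $\sigma_{\min}<\sigma_{\max}$. For the stage $\rho\ge\sigma_{\min}^2/\mu$ of the family in [4], taken in the limit $\lambda\to\infty$, the infimum of the factors valid in all dimensions is

$$\frac{1+\sigma_{\max}/\sigma_{\min}}{1+\sigma_{\max}/\sqrt{\mu\rho}}. \tag{1.2}$$

This equals $1$ at the last convex stage. It increases to $1+\sigma_{\max}/\sigma_{\min}$, which is the value for the $l_0$ problem. We also obtain the exact value for $h_\lambda$ and for $g_\lambda(\cdot\,;\rho)$ with finite $\lambda$, whenever they lie above the last convex stage. To our knowledge, these values have not been determined before.

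Our main results are the lower bounds. Section 3 proves them for estimators continuous in $(A,b)$. Section 4 proves them, up to a factor of four, for one fixed design. Section 2 first shows that the bounds cannot be raised, by combining standard tools: the minimax concave penalty [14] as a convex relaxation [15], a quadratic surrogate [16], and firm shrinkage [17]. Thus one convex solve and one shrinkage step are already optimal, to any tolerance, in the worst case among continuous procedures.

## 2. Continuous Approximation to the Global Minimizer

Rescaling $x$ by $\sqrt{2\mu}/\sigma_{\min}$, rescaling $A$, $b$ and the argument of $g$ accordingly, and dividing by $\mu$, we write (1.1) as

$$P(x)=\|Ax-b\|^2+\sum_{i=1}^n g(x_i),\qquad P^*=\inf_{x\in\Omega}P(x). \tag{2.1}$$

We fix $\sigma>1$. An $m\times n$ matrix with $m\ge n$ is *admissible* if its singular values lie in $[1,\sigma]$. Unless stated otherwise, all results hold for both choices of $\Omega$.

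An *estimator* is a map $(A,b)\mapsto\hat x\in\Omega$, defined for all admissible $A$ of a given size and all $b$. It has *factor* $C$ if $P(\hat x)\le CP^*$ for all such data. A list $\hat x^1,\dots,\hat x^N$ has factor $C$ if $\min_kP(\hat x^k)\le CP^*$ for all such data.

Let $\Lambda(t)=1$ for $t\neq0$ and $\Lambda(0)=0$. Write $t_+=\max(t,0)$ and

$$\phi(t)=1-(1-|t|)_+^2 .$$

Since $\phi(t)+t^2$ is convex, (2.1) is a convex problem when $g=\phi$. We call $\phi$ the *last convex stage*.

**Assumption 2.1.** The penalty $g$ is even and nondecreasing on $[0,\infty)$, and $\phi\le g\le\Lambda$.

This assumption is in force throughout. It implies $P^*>0$ for $b\ne0$, so no factor is below $1$. It holds for $\Lambda$ and for the following penalties from [4]:

- $h_\lambda(t)=\min(\sqrt\lambda|t|,1)$, when $\lambda\ge4$.
- $g_\lambda(\cdot\,;\rho)$, when $\gamma=\sqrt{2/\rho+1/\lambda}\le1/4$. The slopes computed in [4, Lemma 3.1] give $g_\lambda(t;\rho)\ge\min(|t|/(2\gamma),1)$.
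- $\lim_{\lambda\to\infty}g_\lambda(t;\rho)=\phi(st)$, when $s=\sqrt{\rho/2}\ge1$. In the units of (1.1), $s=\sqrt{\mu\rho}/\sigma_{\min}$.

For $C\ge1$, define

$$\psi_C(t)=C-\frac{C\sigma^2}{C-1+\sigma^2}(1-|t|)_+^2,\qquad \Gamma=\Gamma(g,\sigma)=\min\{C\ge1:\ g\le\psi_C\}. \tag{2.2}$$

On $[0,\infty)$, the function $\psi_C$ is nonnegative, nondecreasing and concave. For $t\ne0$, the value $\psi_C(t)$ is continuous and strictly increasing in $C$. Moreover $\psi_1=\phi$ and $\psi_{1+\sigma}(0)=1$. Hence $\Gamma$ is well defined and $1\le\Gamma\le1+\sigma$. We will show that $\Gamma$ is the price of continuity.

**Lemma 2.1.**

*(a) If $g=\Lambda$, then $\Gamma=1+\sigma$.*

*(b) If $g=h_\lambda$ with $\lambda\ge4$, then $\Gamma$ is the root $C\ge1$ of $(C-1)^2+C\sigma^2\phi(1/\sqrt\lambda)=\sigma^2$.*

*(c) If $g(t)=\phi(st)$ with $s\ge1$, then $\Gamma=s(1+\sigma)/(s+\sigma)$, which is (1.2).*

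**Proof.** The inequality $\psi_C(t)\ge1$ is equivalent to $(C-1)^2+C\sigma^2\phi(t)\ge\sigma^2$. For (a), it is needed for all $t>0$. For (b), by concavity and monotonicity, it is needed only at $t=1/\sqrt\lambda$.

For (c), take $C=s(1+\sigma)/(s+\sigma)$. Then $C\sigma^2/(C-1+\sigma^2)=s\sigma/(s+\sigma-1)$, and expanding gives

$$\psi_C(t)-\phi(st)=\frac{s(s-1)(s+\sigma)}{s+\sigma-1}\Big(t-\frac1{s+\sigma}\Big)^2,\qquad 0\le t\le 1/s .$$

Beyond $1/s$, the penalty is constant and $\psi_C$ is nondecreasing. Thus $g\le\psi_C$, with equality at $t=1/(s+\sigma)$. □

For $y\ge0$, let

$$R(y)=\min_u\ \{\sigma^2(u-y)^2+\phi(u)\}=\begin{cases}\sigma^2y^2 & \text{if } y\le\sigma^{-2},\\[2pt] 1-\dfrac{\sigma^2}{\sigma^2-1}(1-y)_+^2&\text{if } y\ge\sigma^{-2}.\end{cases} \tag{2.3}$$

The minimizer $u(y)$ equals $0$ on $[0,\sigma^{-2}]$, equals $(\sigma^2y-1)/(\sigma^2-1)$ on $[\sigma^{-2},1]$, and equals $y$ on $[1,\infty)$. The function $R$ is continuous and nondecreasing, and it is concave on $[\sigma^{-2},\infty)$.

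**Lemma 2.2.** *Let $C\ge1$. For all $t,y\ge0$,*

$$CR(y)\le\sigma^2(t-y)^2+\psi_C(t). \tag{2.4}$$

*If $g\le\psi_C$, then the continuous function $T(y)=\big(y-\frac{C}{\sigma^2-1}(1-y)_+\big)_+$ satisfies*

$$\sigma^2(T(y)-y)^2+g(T(y))\le CR(y),\qquad y\ge0. \tag{2.5}$$

**Proof.** We have $(1-t)_+\le|t-y|+(1-y)_+$. The Cauchy–Schwarz inequality therefore gives

$$\frac{C}{C-1+\sigma^2}(1-t)_+^2\le(t-y)^2+\frac{C}{\sigma^2-1}(1-y)_+^2 .$$

This is (2.4) for $y\ge\sigma^{-2}$. On $[0,\sigma^{-2}]$, the right side of (2.4) minus the left side is concave in $y$ and nonnegative at both endpoints. This proves (2.4).

Let $y_1=C/(C-1+\sigma^2)$, so that $y_1\ge\sigma^{-2}$. For $y\ge y_1$ and $t=T(y)$, both inequalities used above are equalities. Hence (2.4) is an equality, and (2.5) follows.

For $y\le y_1$, we have $T(y)=0$. The function $\sigma^2y^2-CR(y)$ is nonpositive on $[0,\sigma^{-2}]$ and convex on $[\sigma^{-2},y_1]$. At $y_1$, it equals $-\psi_C(0)\le0$. It is therefore nonpositive on $[0,y_1]$. □

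**Theorem 2.1.** *For every $\varepsilon>0$ and all $m\ge n$, there is a continuous estimator with factor $(1+\varepsilon)\Gamma$.*

**Proof.** Let $u$ minimize the strongly convex function $(1+\varepsilon)\|Ax-b\|^2+\sum_i\phi(x_i)$ over $\Omega$. This minimizer is unique and locally bounded in $(A,b)$, so it is continuous in $(A,b)$. Since $\phi\le g$,

$$\|Au-b\|^2+\sum_i\phi(u_i)\le(1+\varepsilon)P^* .$$

Put

$$y=u-\sigma^{-2}A^T(Au-b),\qquad r=\|Au-b\|^2-\sigma^{-2}\|A^T(Au-b)\|^2\ge0 .$$

From $A^TA\preceq\sigma^2I$, we obtain

$$\|Ax-b\|^2\le r+\sigma^2\|x-y\|^2\quad\text{for all }x, \tag{2.6}$$

with equality at $x=u$.

If $\Omega=\mathbb R^n$, extend $R$ as an even function and $T$ as an odd function. If $\Omega=\mathbb R^n_+$, put $R(y)=\sigma^2y^2$ and $T(y)=0$ for $y<0$. In both cases, $R$ is the minimum in (2.3) over feasible $u$, and (2.5) remains valid. Equality in (2.6) at $u$ gives

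$$r+\sum_iR(y_i)\le(1+\varepsilon)P^*. \tag{2.7}$$

Take $C=\Gamma$ and $\hat x_i=T(y_i)$. By (2.5)–(2.7), $P(\hat x)\le r+\Gamma\sum_iR(y_i)\le(1+\varepsilon)\Gamma P^*$. □

**Theorem 2.2.** *Let $g=\Lambda$. For every $N$, every $\varepsilon>0$ and all $m\ge n$, there is a list of $N$ continuous estimators with factor $(1+\varepsilon)^3(1+1/N)(1+\sigma)/2$.*

**Proof.** Let $E(y)=\min(\sigma^2y^2,1)$. Since $R(1/\sigma)=2/(1+\sigma)$, we have $E\le\frac{1+\sigma}2R$ on $[0,\infty)$. This follows from the monotonicity of $R$ for $y\ge1/\sigma$, and from the convexity argument in Lemma 2.2 for $y\le1/\sigma$.

Choose disjoint nondegenerate closed intervals $I_1,\dots,I_N$ in $[1/\sigma,(1+\varepsilon)/\sigma]$. For $y\ge0$, let $T_k(y)$ equal $0$ below $I_k$, equal $y$ above $I_k$, and interpolate linearly on $I_k$. The cost $\sigma^2(T_k(y)-y)^2+\Lambda(T_k(y))$ is at most $(1+\varepsilon)^2E(y)$ outside $I_k$ and at most twice that on $I_k$. Its average over $k$ is thus at most $(1+\varepsilon)^2(1+1/N)E(y)$.

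Extend $T_k$ to negative arguments as in Theorem 2.1 and put $\hat x^k_i=T_k(y_i)$. By (2.6) and (2.7), the stated bound holds for the average of the $P(\hat x^k)$, and hence for their minimum. □

## 3. Limits of Continuous Tracking

We now prove the matching lower bounds. We choose a design whose largest curvature lies along the estimator's own error. Since the error depends on the design, this choice is circular. Brouwer's fixed point theorem resolves the circularity.

For $D\in\mathbb R^{n\times N}$, define

$$\Pi(D)=D(I+D^TD)^{-1}D^T,\qquad A(D)=\big(I+(\sigma^2-1)\Pi(D)\big)^{1/2}.$$

Then $0\preceq\Pi(D)\preceq I$ and $\operatorname{tr}\Pi(D)\le N$. The matrix $A(D)$ is admissible and continuous in $D$. The second part of the next lemma uses randomized rounding, a standard device in sparse regression, see, e.g., [18].

**Lemma 3.1.** *Let $A=A(D)$ and $b=Az$, where $z\ge0$. Then, for every column $e$ of $D$,*

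$$\|Ae\|^2\ge\sigma^2\|e\|^2-\sigma^2,\qquad\text{and}\qquad P^*\le\sum_iR(z_i)+\sigma^2N/4. \tag{3.1}$$

**Proof.** We have $D^T(I-\Pi)D=D^TD(I+D^TD)^{-1}\preceq I$. Thus $e^T\Pi e\ge\|e\|^2-1$, which gives the first inequality.

Let $u_i=u(z_i)$. Take independent random variables $X_i$, where $X_i$ is Bernoulli with mean $u_i$ if $u_i\le1$, and $X_i=u_i$ otherwise. In both cases,

$$\operatorname{Var}X_i\le\tfrac14,\qquad \operatorname{Var}X_i+\mathbb E\Lambda(X_i)=\phi(u_i).$$

Since $X\ge0$ and $g\le\Lambda$,

$$P^*\le\mathbb EP(X)\le\sigma^2\|u-z\|^2+\sum_i\big(1+(\sigma^2-1)\Pi_{ii}\big)\operatorname{Var}X_i+\sum_i\mathbb E\Lambda(X_i).$$

The right side is at most $\sum_iR(z_i)+\sigma^2N/4$. □

**Theorem 3.1.** *Let $C<\Gamma$. For all sufficiently large $n$, no continuous estimator on $n\times n$ designs has factor $C$.*

**Proof.** We may assume $C\ge1$. Choose $C'\in(C,\Gamma)$. By (2.2), there is a $t>0$ with $g(t)>\psi_{C'}(t)$.

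Suppose that a continuous estimator $\hat x$ has factor $C$. For $e\in\mathbb R^n$, put

$$z_i(e)=(t-e_i)_+,\qquad F(e)=\hat x\big(A(e),A(e)z(e)\big)-z(e).$$

The map $F$ is continuous, and $\|F(e)\|^2\le P(\hat x)\le CP(z(e))\le Cn$. By Brouwer's theorem, it has a fixed point $e$. At this point,

$$\hat x_i=z_i+e_i=\max(t,e_i).$$

Consider $K=\sum_i\big(\sigma^2e_i^2+g(\hat x_i)\big)$. Each term is at least $g(t)$. Each term is also at least $C'R(z_i)$. If $e_i\le t$, this follows from (2.4), because $\hat x_i=t$ and $e_i=t-z_i$. If $e_i>t$, it holds because $z_i=0$. By (3.1),

$$K-\sigma^2\le P(\hat x)\le CP^*\le C\big(K/C'+\sigma^2/4\big).$$

Hence $n\,g(t)(1-C/C')\le\sigma^2(1+C/4)$, which is false for large $n$. □

Theorems 2.1 and 3.1 show that $\Gamma$ is exactly the infimum of the factors that continuous estimators attain in all dimensions. For the counting function, the obstruction occurs already in small dimension.

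**Theorem 3.2.** *Let $g=\Lambda$, and suppose that $k=n/(1+\sigma)$ is an integer. Then every continuous estimator on $n\times n$ designs has factor at least $1+\sigma$. In particular, $n=1+\sigma$ variables suffice when $\sigma$ is an integer.*

**Proof.** Suppose that the factor is $C$. For each $t>0$, repeat the preceding fixed point construction with $A(e/t)$ in place of $A(e)$. At the fixed point, $\|e\|^2\le Cn$ and every $\hat x_i$ is nonzero. By (3.1), $CP^*\ge n+\sigma^2\|e\|^2-\sigma^2t^2$.

Let $t\to0$ along a sequence on which $e$ and the design converge. The value $P^*$ is an infimum of continuous functions of the data, so it is upper semicontinuous. The limiting data therefore satisfy

$$CP^*\ge n+\sigma^2\|e\|^2\ge n+\sigma^2\|z\|^2,\qquad b=Az,\qquad z_i=(-e_i)_+ .$$

In particular $P^*>0$, so $z\ne0$ and $e\ne0$. Hence $A^TA=I+(\sigma^2-1)ee^T/\|e\|^2$.

Let $\bar z$ keep the $k$ largest entries of $z$ and set the others to zero. Then $\|\bar z\|^2\ge\|z\|^2/(1+\sigma)$. Let $x$ be the positive multiple of $\bar z$ with $x^Tz=\sigma\|z\|^2/(1+\sigma)$. It satisfies $\|x\|^2\le\sigma^2\|z\|^2/(1+\sigma)$. Since $e=-z$ on the support of $x-z$,

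$$\|A(x-z)\|^2\le\|x-z\|^2+(\sigma^2-1)\frac{(z^T(x-z))^2}{\|z\|^2}\le\frac{(\sigma^2-\sigma+1)+(\sigma-1)}{1+\sigma}\|z\|^2 .$$

Thus $P^*\le(n+\sigma^2\|z\|^2)/(1+\sigma)$, and $C\ge1+\sigma$. □

A practical method may try several schedules, or use a stopping test to choose among several stages. We next show that a choice among boundedly many continuous candidates gains at most a factor of two.

**Lemma 3.2.** *Let $2<C'<\Gamma$. There are $y\in(\sigma^{-2},1)$, $\delta>0$ and $d\in(0,1]$ such that $u(y)$ is rational, $R(y)\le2d/C'$, and*

$$\sigma^2(x-y')^2+g(x)\ge d\qquad\text{for all }x\in\mathbb R,\ \ y'\ge y-\delta. \tag{3.2}$$

**Proof.** Choose $t>0$ with $d=g(t)>\psi_{C'}(t)$, and put $y_0=t+\sqrt d/\sigma$. Let $y'\ge y_0$. If $x\ge t$, then $g(x)\ge d$. If $x<t$, then $\sigma^2(x-y')^2\ge d$. So the inequality in (3.2) holds for all $y'\ge y_0$.

By (2.4), $C'R(y_0)<2d$. The same is true for all $y$ in some interval to the right of $y_0$. For these $y$, we have $R(y)<d\le\min(1,\sigma^2y^2)$, so (2.3) forces $y\in(\sigma^{-2},1)$. On this range $u(y)$ is affine and nonconstant. Choose $y$ with $u(y)$ rational, and put $\delta=y-y_0$. □

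**Theorem 3.3.** *Let $C<\Gamma/2$. There is an $n_0=n_0(g,\sigma,C)$ such that, whenever $n\ge n_0N$, no list of $N$ continuous estimators on $n\times n$ designs has factor $C$.*

**Proof.** We may assume $C\ge1$. Apply Lemma 3.2 with $C'\in(2C,\Gamma)$, and let $z=(y,\dots,y)$. Map $D\in\mathbb R^{n\times N}$ to the matrix with columns $\hat x^k(A(D),A(D)z)-z$. This map is continuous. Its range is bounded, because the admissible matrices form a compact set. It therefore has a fixed point.

At the fixed point, (3.1) and (3.2) give

$$\min_kP(\hat x^k)\ge nd-\sigma^2,\qquad P^*\le 2nd/C'+\sigma^2N/4 .$$

The ratio of these bounds tends to $C'/2>C$ as $n/N\to\infty$. □

For $g=\Lambda$, Theorem 2.2 shows that the threshold $(1+\sigma)/2$ cannot be raised.

## 4. Lower Bounds for a Fixed Design

An estimator built for one known design need only be continuous in $b$. The arguments of Section 3 then no longer apply, since the curvature cannot follow the error. Instead, we build many sparse models into one design, and we move the response continuously away from the models on which the estimator relies.

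The design is modeled on long code constructions, in which a function without influential coordinates is analyzed through a central limit theorem, see, e.g., [19]. The staggered levels that keep the response continuous adapt an idea from the covers of Kolmogorov and Ostrand [20].

**Lemma 4.1.** *Let $\zeta_1,\zeta_2,\dots$ be independent copies of a bounded random variable with mean $0$ and variance $1$. For all $\delta,\varepsilon>0$, there is an $\eta>0$ such that every finite sum $S=\sum_\tau c_\tau\zeta_\tau$ with $\max_\tau|c_\tau|\le2\eta$ satisfies $\Pr(S\ge-\delta)\ge\frac12-\varepsilon$.*

**Proof.** If $\|c\|^2\le\delta^2/2$, apply Chebyshev's inequality. Otherwise, by the Berry–Esseen theorem [21, Section XVI.5], the distribution function of $S/\|c\|$ differs from the standard normal one by at most

$$6\,\mathbb E|\zeta_1|^3\,\frac{\sum_\tau|c_\tau|^3}{\|c\|^3}\le\frac{12\sqrt2\,\eta\,\mathbb E|\zeta_1|^3}{\delta}.$$

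This is at most $\varepsilon$ for small $\eta$. □

For a subspace $V$, let $A_V$ be the symmetric matrix equal to $I$ on $V$ and to $\sigma I$ on $V^\perp$. It is admissible. We write $[q]=\{1,\dots,q\}$.

**Theorem 4.1.** *Let $C<\Gamma/4$ and $N\ge1$. There is an admissible square matrix $A$ such that, for any continuous maps $b\mapsto\hat x^k(b)\in\Omega$, $k\in[N]$, some response $b$ satisfies*

$$\min_kP(\hat x^k(b))>CP^* .$$

**Proof.** We may assume $C\ge1$. Apply Lemma 3.2 with $C'\in(4C,\Gamma)$, and put $u=u(y)\in(0,1)$. Choose $\varepsilon>0$ with $(\frac12-\varepsilon)C'/2>C$. Take $\eta$ from Lemma 4.1, applied to the standardized Bernoulli variable with parameter $u$. Put $K=\lceil N/\eta^2\rceil$ and $q=K+1$. Finally, choose an integer $L>K$ so large that

$$d\big(\tfrac12-\varepsilon\big)\Big(1-\frac KL\Big)>C\Big(\frac{2d}{C'}+\frac{\sigma^2K}L\Big). \tag{4.1}$$

*The design.* Since $u$ is rational, some finite set $W$ with the uniform measure carries independent Bernoulli variables $X_\tau$ of mean $u$, one for each word $\tau\in[q]^L$. Put $\zeta_\tau=(X_\tau-u)/\sqrt{u(1-u)}$ and $\nu=L|W|$.

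Index the model variables by $(j,a,\omega)\in[L]\times[q]\times W$, and define

$$v_\tau(j,a,\omega)=\mathbf 1\{\tau_j=a\}\,\zeta_\tau(\omega).$$

These vectors are orthogonal, with squared norm $\nu$. They are also orthogonal to every vector that does not depend on $\omega$. Let $V$ be their span and let $A=A_V$. If $b=Az$ and $c_\tau=v_\tau^T(x-z)/\nu$, then

$$P(x)=\nu\|c\|^2+\sigma^2\Big\|x-z-\sum_\tau c_\tau v_\tau\Big\|^2+\sum_{j,a,\omega} g\big(x(j,a,\omega)\big). \tag{4.2}$$

*The responses.* Let $B$ be the set of tuples $\mathbf c=(c^1,\dots,c^N)$ of coefficient vectors with every $\|c^k\|\le1$. For $\mathbf c\in B$, put $M_\tau=\max_k|c^k_\tau|$. At most $K$ words have $M_\tau>\eta$.

Divide $[\eta,2\eta]$ into $L$ equal intervals with midpoints $\ell_1,\dots,\ell_L$. For $j\in[L]$, let $a_j$ be the least symbol in $[q]$ outside $\{\tau_j:M_\tau>\ell_j\}$. It exists because $q>K$. Define

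$$\beta_j=\min\Big\{1,\ \frac{2L}{\eta}\min_\tau|M_\tau-\ell_j|\Big\},\qquad z(j,a,\omega)=y\,\beta_j\,\mathbf 1\{a=a_j\}.$$

The vector $z$ is continuous in $\mathbf c$. Indeed, $\beta_j$ is continuous, and $a_j$ is locally constant wherever $\beta_j>0$. Also, $\beta_j<1$ only if some $M_\tau$ lies in the interior of the $j$th interval. This happens for at most $K$ indices $j$.

*The optimal value.* Let $\alpha=(a_1,\dots,a_L)$, and consider the nonnegative vector $x(j,a,\omega)=\mathbf 1\{a=a_j\}X_\alpha(\omega)$. It has $\nu u$ nonzero entries. The difference $x-z$ is the sum of $\sqrt{u(1-u)}\,v_\alpha\in V$ and the vector with entries $(u-y\beta_j)\mathbf 1\{a=a_j\}$, which lies in $V^\perp$. Since $|u-y\beta_j|\le1$, the response $b=Az$ has

$$P^*\le\nu\Big(u+u(1-u)+\sigma^2(u-y)^2+\frac{\sigma^2K}L\Big)=\nu\Big(R(y)+\frac{\sigma^2K}L\Big). \tag{4.3}$$

*The fixed point.* Given $\mathbf c\in B$, form $z$ and the coefficients $\tilde c^k_\tau=v_\tau^T(\hat x^k(Az)-z)/\nu$. Then project each $\tilde c^k$ onto the unit ball. This defines a continuous map from $B$ to itself. Let $\mathbf c$ be a fixed point, and fix $k$.

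If $\|\tilde c^k\|>1$, then $P(\hat x^k)>\nu$ by (4.2). Otherwise $\tilde c^k=c^k$. In that case, take any $j$ with $\beta_j=1$. The entry of $z+\sum_\tau c^k_\tau v_\tau$ at $(j,a_j,\omega)$ is $y+S_j(\omega)$, where

$$S_j=\sum_{\tau:\ \tau_j=a_j}c^k_\tau\zeta_\tau .$$

By the choice of $a_j$, every coefficient in this sum has absolute value at most $\ell_j<2\eta$. Lemma 4.1 gives $S_j\ge-\delta$ on at least a fraction $\frac12-\varepsilon$ of $W$. By (3.2), each corresponding variable contributes at least $d$ to the last two terms of (4.2). Thus, in both cases,

$$P(\hat x^k)\ge\nu d\big(\tfrac12-\varepsilon\big)(1-K/L).$$

Combining this with (4.1), (4.3) and $R(y)\le2d/C'$ completes the proof. □

The design in Theorem 4.1 is very large. For the nonnegative $l_0$ problem, which is the one solved in the experiments of [4], a small explicit design gives the same order of growth against a single estimator.

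**Theorem 4.2.** *Let $g=\Lambda$ and $\Omega=\mathbb R^n_+$. There is an admissible square matrix with $n\le12\sigma^2$ for which no continuous map $b\mapsto\hat x(b)\in\Omega$ has factor below $\sigma/12$.*

**Proof.** Let $r=\lceil2\sigma\rceil\le3\sigma$. Use the $r(r+1)$ variables $x_{ij}$, with $i\in[r]$ and $0\le j\le r$. Let $v_i$ have the entry $-\sqrt r$ at $(i,0)$, the entry $1$ at $(i,1),\dots,(i,r)$, and zeros elsewhere. Put $V=\{\sum_ic_iv_i:\sum_ic_i=0\}$ and $A=A_V$.

For $\theta\in[0,1]^r$, let $p(\theta)$ have the entry $\sqrt r\,\theta_i$ at each $(i,0)$ and zeros elsewhere. Take $b=Az$ with $z=p(\theta)+\frac1r\sum_iv_i$. If some $\theta_i=1$, then $x=p(\theta)+v_i$ is nonnegative and has at most $2r$ nonzero entries. Moreover $x-z\in V$ and $\|x-z\|^2\le2r$. So $P^*\le4r$ in this case.

The estimate has a unique decomposition

$$\hat x=p(\theta)+\sum_ic_iv_i+w,\qquad \sum_ic_i=1,\quad w\in V^\perp,$$

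and $c$ is continuous in $\theta$. By Brouwer's theorem, there is a $\theta$ with $\theta_i=\min\{1,(2-rc_i)_+\}$ for all $i$. Some $c_i$ is at most $1/r$, so some $\theta_i=1$, and $P^*\le4r\le12\sigma$.

We have $P(\hat x)\ge\sum_{i,j}\big(\sigma^2w_{ij}^2+\Lambda(\hat x_{ij})\big)$. Each $i$ with $c_i>0$ contributes at least $\sigma^2rc_i^2$ to this sum:

- If $c_i\ge2/r$, then $\theta_i=0$, and $\hat x_{i0}\ge0$ forces $w_{i0}\ge\sqrt r\,c_i$.
- If $0<c_i<2/r$, then $\sigma^2c_i^2\le1$. For each $j\ge1$, either $\hat x_{ij}\neq0$ or $w_{ij}=-c_i$.

Since $\sum_i(c_i)_+\ge1$, we conclude that $P(\hat x)\ge\sigma^2r\sum_i(c_i)_+^2\ge\sigma^2$. □

## 5. Concluding Remarks

Graduated nonconvexification seeks a near global minimizer by deforming a convex problem. For full column rank least squares and penalties satisfying Assumption 2.1, we have found exactly how near one can come, in the worst case, while remaining continuous in the data.

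Along the limiting family $\phi(st)$, the factor is $s(1+\sigma)/(s+\sigma)$. It is $1$ at the last convex stage. It is $(1+\sigma)/2$ at $s=\sigma$, where the penalty is an exact relaxation of the counting function, see, e.g., [22]. It tends to $1+\sigma$ as $s\to\infty$.

The lower bounds apply to every procedure composed of a fixed finite sequence of continuous steps, whatever its penalties, schedule or cost. They also apply to every selection of local minimizers that is continuous in the data. They do not bound the performance of a discontinuous solver, and the algorithm of [4] need not be continuous. They show that any improvement on these worst-case factors must come from jumps in the estimate.

Two questions remain open. For a fixed design, the worst-case factor lies between $\Gamma/4$ and $\Gamma$, and we do not know its exact value. For lists of $N$ continuous estimators of the $l_0$ problem, we know the exact infimum for $N=1$ and its limit as $N\to\infty$, but not the values in between.

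## References

[1] Natarajan, B.K. (1995) Sparse Approximate Solutions to Linear Systems. *SIAM Journal on Computing*, **24**, 227-234.

[2] Breiman, L. (1996) Heuristics of Instability and Stabilization in Model Selection. *The Annals of Statistics*, **24**, 2350-2383.

[3] Fan, J. and Li, R. (2001) Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties. *Journal of the American Statistical Association*, **96**, 1348-1360.

[4] Coleman, T.F. and Li, Y. (2014) A Graduated Nonconvex Regularization for Sparse High Dimensional Model Estimation. *Journal of Computer and Communications*, **2**, 1-14.

[5] Blake, A. and Zisserman, A. (1987) *Visual Reconstruction*. MIT Press, Cambridge.

[6] Foster, D., Karloff, H. and Thaler, J. (2015) Variable Selection Is Hard. *Proceedings of the 28th Conference on Learning Theory*. arXiv:1412.4832.

[7] Axiotis, K. and Sviridenko, M. (2021) Sparse Convex Optimization via Adaptively Regularized Hard Thresholding. *Journal of Machine Learning Research*, **22**(122), 1-47.

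[8] Lin, H., Mirrokni, V. and Woodruff, D.P. (2026) The Condition-Number Barrier in Sparse Least Squares. arXiv:2608.02588.

[9] Zhang, Y., Wainwright, M.J. and Jordan, M.I. (2017) Optimal Prediction for Sparse Linear Models? Lower Bounds for Coordinate-Separable M-Estimators. *Electronic Journal of Statistics*, **11**, 752-799.

[10] Xu, H., Caramanis, C. and Mannor, S. (2012) Sparse Algorithms Are Not Stable: A No-Free-Lunch Theorem. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **34**, 187-193.

[11] Liu, H. and Barber, R.F. (2020) Between Hard and Soft Thresholding: Optimal Iterative Thresholding Algorithms. *Information and Inference*, **9**, 899-933.

[12] DeVore, R., Howard, R. and Micchelli, C. (1989) Optimal Nonlinear Approximation. *Manuscripta Mathematica*, **63**, 469-478.

[13] Cohen, A., DeVore, R., Petrova, G. and Wojtaszczyk, P. (2022) Optimal Stable Nonlinear Approximation. *Foundations of Computational Mathematics*, **22**, 607-648.

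[14] Zhang, C.-H. (2010) Nearly Unbiased Variable Selection under Minimax Concave Penalty. *The Annals of Statistics*, **38**, 894-942.

[15] Dong, H., Chen, K. and Linderoth, J. (2015) Regularization vs. Relaxation: A Conic Optimization Perspective of Statistical Variable Selection. arXiv:1510.06083.

[16] Daubechies, I., Defrise, M. and De Mol, C. (2004) An Iterative Thresholding Algorithm for Linear Inverse Problems with a Sparsity Constraint. *Communications on Pure and Applied Mathematics*, **57**, 1413-1457.

[17] Gao, H.-Y. and Bruce, A.G. (1997) WaveShrink with Firm Shrinkage. *Statistica Sinica*, **7**, 855-874.

[18] Pilanci, M., Wainwright, M.J. and El Ghaoui, L. (2015) Sparse Learning via Boolean Relaxations. *Mathematical Programming*, **151**, 63-87.

[19] Khot, S., Kindler, G., Mossel, E. and O'Donnell, R. (2007) Optimal Inapproximability Results for MAX-CUT and Other 2-Variable CSPs? *SIAM Journal on Computing*, **37**, 319-357.

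[20] Ostrand, P.A. (1965) Dimension of Metric Spaces and Hilbert's Problem 13. *Bulletin of the American Mathematical Society*, **71**, 619-622.

[21] Feller, W. (1971) *An Introduction to Probability Theory and Its Applications*, Vol. II. 2nd Edition, Wiley, New York.

[22] Soubies, E., Blanc-Féraud, L. and Aubert, G. (2015) A Continuous Exact $\ell_0$ Penalty (CEL0) for Least Squares Regularized Problem. *SIAM Journal on Imaging Sciences*, **8**, 1607-1639.
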